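# Minimax Rates for Diagonally Dominant Block Models at Every Dominance Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic block model (SBM) is diagonally dominant with gap $\delta$ if each within-community connection probability exceeds the other entries of its row by $\delta$. Jiang and Tokdar showed that a very small gap leaves the minimax estimation rate $(k^2+n\log k)/n^2$ unchanged. This paper determines what a larger gap is worth. For $k\ge3$ communities of arbitrary sizes, the network size is replaced by an effective size $N=\min\{n,\,k\log k/\delta^2\}$. The minimax squared error is of order $(k^2+N\log k)/n^2$, and the minimax number of misallocated nodes is of order $N$. Both rates are exact up to universal constants and extend to every sparsity level. The estimation rate is attained by a conjugate prior that involves neither $k$ nor $\delta$. This follows from a posterior risk bound, valid for every SBM, in which the usual term $n\log k$ is reduced to a residual entropy of the labels.

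## 1. Introduction

Estimating an SBM with $n$ nodes and $k$ communities has two costs, one for the connection probabilities and one for the unknown memberships. Gao, Lu and Zhou [6] showed that the minimax mean squared error is of order $k^2/n^2+\log(k)/n$, and Klopp, Tsybakov and Verzelen [11] extended this to sparse networks. Posterior distributions attain the dense rate up to a logarithm [8] or exactly [7]. The second term, called the clustering rate, dominates unless $k$ exceeds $\sqrt{n\log n}$.

Jiang and Tokdar [10] work with a smaller class. Each diagonal entry of the connectivity matrix exceeds the rest of its row by $\delta$, and the only requirement on community sizes is that they be at least two. Their Proposition 1 shows that the rate of [6] survives when $\delta\lesssim\sqrt{\log(k)/n}$. Their consistency theory, on the other hand, uses a fixed gap. We ask how the minimax risk depends on the gap over its whole range. In particular, can dominance remove the clustering rate, although the class contains communities too small to be found?

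We show that it can. In dense networks the clustering rate persists up to $\delta\asymp\sqrt{k\log(k)/n}$, a factor $\sqrt k$ beyond the range of [10]. It then decays as $k\log^2(k)/(n\delta)^2$. Once $\delta\gtrsim\log(k)/\sqrt k$, the rate is the same as if the memberships were known. The minimax number of misallocated nodes is of order $\min\{n,k\log k/\delta^2\}$, so for fixed $k$ and $\delta$ it stays bounded as the network grows.

The closest results on misallocation concern narrower classes. Zhang and Zhou [20] obtain exponentially small minimax rates when communities have comparable sizes and all diagonal entries exceed all off-diagonal ones. Optimal exponents for general connectivity matrices are known when community proportions are bounded below [19, 13]. Amini and Levina [2] study row-wise dominance under the name weak assortativity, mainly for equal sizes. Small communities are allowed in [1, 14, 16, 21], where the basic model has one within-community and one between-community probability. For instance, under symmetric noise Mazumdar and Saha [14] recover all communities larger than a multiple of $\log(n)/\delta^2$, which leaves $O(k\log(n)/\delta^2)$ nodes. Our bound replaces $\log n$ by $\log k$, allows an arbitrary unknown dominant matrix, and has a matching lower bound.

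Two observations drive the upper bounds. First, under a prior that penalizes the entropy of a partition, the posterior pays only for the part of the true partition that a candidate fails to determine. That part is controlled by the candidate's lack of fit. Second, dominance supplies a test between any two partitions that is valid for all connectivity matrices at once. This is why the $k^2$ unknown probabilities do not enter the misallocation rate.

## 2. The Model and Its Minimax Rates

Let $Z$ be a partition of $[n]=\{1,\dots,n\}$ into $K(Z)$ communities, and write $Z(i)$ for the label of node $i$. Given a symmetric matrix $P$, the adjacency matrix has independent entries
$$A_{ij}\sim \mathrm{Ber}(\theta_{ij}),\qquad \theta_{ij}=P_{Z(i)Z(j)},\qquad i<j.$$
Both $A$ and $\theta$ are symmetric with zero diagonal. Community $a$ has $n_a$ nodes. Block $(a,b)$ contains $n_{ab}$ node pairs, of which $O_{ab}$ are edges. The symbols $\lesssim$ and $\asymp$ hide universal constants.

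### 2.1. Parameter space and losses

Let $\mathcal Z_{n,k}$ be the set of partitions into $k$ communities of size at least two. Define
$$S_{k,\delta,\rho}=\Big\{P\in[0,\rho]^{k\times k}:\ P=P^T,\ \ P_{aa}>\delta+\max_{b\ne a}P_{ab}\ \text{ for all }a\Big\},$$
and $\Theta_{k,\delta,\rho}=\mathcal Z_{n,k}\times S_{k,\delta,\rho}$. The case $\rho=1$ is the class of [10], and smaller $\rho$ gives sparse networks.

The estimation loss is $\|\hat\theta-\theta\|_2^2=n^{-2}\sum_{i,j}(\hat\theta_{ij}-\theta_{ij})^2$. The misallocation count $d(Z,Z')$ is the least number of nodes whose removal makes the two partitions coincide. Equivalently, it is the Hamming distance minimized over relabelings.

Call the intersection of a community of $Z$ with a community of $Z'$ *matched* if it contains more than half of each. Let $U(Z,Z')$ be the set of nodes outside the matched intersections. Each community takes part in at most one match, so
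$$d(Z,Z')\le |U(Z,Z')|.\tag{1}$$

### 2.2. Minimax rates

Define the signal strength and the effective size by
$$\gamma=\frac{\delta^2}{\rho},\qquad N=\min\Big\{n,\ \frac{k\log k}{\gamma}\Big\},$$
with $N=n$ when $\delta=0$.

**Theorem 2.1.** *For all $3\le k\le n/2$, $0<\rho\le1$ and $0\le\delta\le\rho/2$,*
$$\inf_{\hat\theta}\sup_{\Theta_{k,\delta,\rho}}\mathbb E\|\hat\theta-\theta\|_2^2\ \asymp\ \min\Big\{\rho^2,\ \rho\,\frac{k^2+N\log k}{n^2}\Big\},\tag{2}$$
$$\inf_{\hat Z}\sup_{\Theta_{k,\delta,\rho}}\mathbb E\,d(\hat Z,Z)\ \asymp\ N.\tag{3}$$

For $\rho=1$ and $k^2\le n\log k$, the theorem gives three regimes.

| Gap | Squared error | Misallocated nodes |
|---|---|---|
| $\delta^2\lesssim k\log(k)/n$ | $\log(k)/n$ | $n$ |
| $k\log(k)/n\lesssim\delta^2\lesssim\log^2(k)/k$ | $k\log^2(k)/(n\delta)^2$ | $k\log(k)/\delta^2$ |
| $\delta^2\gtrsim\log^2(k)/k$ | $k^2/n^2$ | $k\log(k)/\delta^2$ |

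By (3), a vanishing misallocated fraction is achievable uniformly over the class if and only if $n\gamma/(k\log k)\to\infty$. The restriction $k\ge3$ is necessary, as explained after Corollary 3.4. The upper bounds in (2) and (3) are proved in Sections 3 and 4.

### 2.3. Proof of the lower bounds

All connection probabilities below lie in $[\rho/8,7\rho/8]$. For such values the Bernoulli divergence satisfies
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{64(x-y)^2}{\rho}.\tag{4}$$
Step 1 and the use of code words in Step 3 are adapted from [6, 10]. The new feature of Step 3 is that the uncertainty is confined to order $N$ nodes.

*Step 1: the connection probabilities.* Fix $Z\in\mathcal Z_{n,k}$ with all sizes in $[n/(2k),2n/k]$. Put $P_{aa}=7\rho/8$ and $P_{ab}=\rho/8+\eta\,\omega_{ab}$ for $a<b$, where $\omega_{ab}\in\{0,1\}$ and $\eta=\min\{k\sqrt\rho/n,\rho\}/32$. By (4), changing one $\omega_{ab}$ changes the law of $A$ by at most $1/4$ in divergence. It changes $\theta$ by at least $\eta^2/(2k^2)$ in squared norm. Assouad's lemma [18, Theorem 2.12] gives a risk of at least a constant times $\eta^2\asymp\min\{\rho^2,\rho k^2/n^2\}$.

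*Step 2: communities of size two.* Take $P_{aa}=7\rho/8$ and $P_{ab}=\rho/8$. Choose $\lfloor(k-1)/2\rfloor\ge k/4$ disjoint quadruples of nodes. Split each into two communities, as $12|34$ or as $13|24$, independently and with equal probabilities. The other nodes fill the remaining communities in a fixed way.

The two splittings of a quadruple affect four edges, so their laws can be coupled to agree with probability at least $4^{-4}$. Any $\hat Z$ therefore partitions a given quadruple wrongly with probability at least $1/512$. Each such quadruple requires the removal of a node. Hence the minimax misallocation is at least $k/2048$.

Set $\varepsilon=10^{-4}$. If $N<2k/\varepsilon$, Steps 1 and 2 prove both lower bounds. Assume from now on that $N\ge2k/\varepsilon$.

*Step 3: a hard subnetwork.* Let $r$ be the largest power of two not exceeding $k-1$, so that $r\ge2$ and $r\ge k/2$. Put
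$$s=\lfloor\varepsilon N/k\rfloor\ge2,\qquad m=rs\in[\varepsilon N/4,\ \varepsilon N],\qquad \eta^2=\tfrac1{64}\min\{\rho\log(k)/N,\ \rho^2\}.$$
Give each community $a\le r$ a fixed set of $s$ *anchors*. Give $m$ further *free* nodes independent uniform labels in $[r]$. The remaining $n-2m\ge2k$ nodes fill the other $k-r\ge1$ communities in a fixed way.

Let $W_{ab}\in\{0,1\}$ be the parity of the inner product of the binary expansions of $a-1$ and $b-1$. The $r\times r$ matrix $W$ is symmetric, and any two of its rows differ in $r/2$ positions. Set
$$P_{aa}=\rho/8+\delta+2\eta\quad(a\le k),\qquad P_{ab}=\rho/8+\eta W_{ab}\quad(a\ne b,\ \ a,b\le r),$$
with all other entries equal to $\rho/8$. Every resulting pair $(Z,P)$ lies in $\Theta_{k,\delta,\rho}$.

Fix a free node $i$ and condition on all other labels. By (4), the divergence between the laws under $Z(i)=a$ and $Z(i)=b$ is at most
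$$\frac{64}\rho\big\{2m\eta^2+(n_a+n_b)(\delta+2\eta)^2\big\},$$
where the sizes exclude $i$. The average of $n_a$ over $a\le r$ is at most $2s$. Mutual information is at most the average pairwise divergence, so
$$I(Z(i);A)\le\frac{64}{\rho}(18m\eta^2+8s\delta^2)\le530\,\varepsilon\log k<\tfrac16\log r.$$
Here we used $s\le m/2$, $s\gamma\le\varepsilon\log k$ and $k\le r^2$.

If a guess of $Z(i)$ is correct with probability $p$, data processing gives $\mathrm{kl}(p,1/r)\le I(Z(i);A)$. Direct calculation gives $\mathrm{kl}(3/4,1/r)\ge\frac16\log r$ for $r=2$ and for $r\ge4$. Thus
$$\text{every guess of the label of a free node is wrong with probability at least }1/4.\tag{5}$$

*Step 4: estimation.* Restricted to the anchors, the $r$ possible rows of $\theta$ at a free node are at squared distance at least $m\eta^2/2$ from each other. Guess the label whose row is nearest to the corresponding row of $\hat\theta$. A wrong guess forces a squared row error of at least $m\eta^2/8$. By (5),
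$$n^2\,\mathbb E\|\hat\theta-\theta\|_2^2\ge m^2\eta^2/32\gtrsim\min\{\rho N\log k,\ \rho^2N^2\}.$$
If $N<n$, then $\rho N\ge4k\log k$ and the first term is the smaller one. In all cases the bound is therefore at least a constant times $\min\{\rho N\log k,\rho^2n^2\}$. With Step 1, this proves the lower bound in (2).

*Step 5: misallocation.* Given $\hat Z$, guess for each free node the most frequent label among the anchors in its estimated community. Let $J$ be a set of $d=d(\hat Z,Z)$ nodes whose removal makes the partitions agree. For each community $a\le r$ not contained in $J$, let $B_a$ be the estimated community that holds its nodes outside $J$. These sets are disjoint.

Call $a$ *damaged* if the number of its anchors in $J$, plus $|J\cap B_a|$, is at least $s$. At most $2d/s$ communities are damaged. A free node outside $J$ is guessed correctly unless its community is damaged.

Let $F_a$ be the number of free nodes with label $a$, so that $\mathbb E\sum_aF_a^2\le2ms$. The number of wrong guesses is at most $d+\{(2d/s)\sum_aF_a^2\}^{1/2}$. By (5) and the Cauchy–Schwarz inequality,
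$$m/4\le\mathbb Ed+2\sqrt{m\,\mathbb Ed}.$$
Hence $\mathbb Ed\ge m/100\gtrsim N$. ∎

*Remark.* Theorems 3.4 and 3.5 of [10] assert sup-norm contraction and exact recovery at a fixed gap. Step 2 shows that these conclusions need a further condition on community sizes. With $k=3$, $\rho=1$ and sizes $(2,2,n-4)$, the two splittings have a likelihood ratio bounded by $7^4$ for every $n$. Yet their partitions differ, and their matrices are at sup-norm distance $3/4$. A similar obstruction is noted in [14]. Our proofs do not use those two theorems.

## 3. Adaptive Bayesian Estimation

For partitions $Z,Z'$ with community sizes $n_a,n'_c$ and intersection sizes $m_{ac}$, define
$$H(Z)=\sum_an_a\log\frac n{n_a},\qquad H(Z|Z')=\sum_{a,c}m_{ac}\log\frac{n'_c}{m_{ac}}.$$
The chain rule gives
$$H(Z)-H(Z')=H(Z|Z')-H(Z'|Z).\tag{6}$$
The sum $H(Z|Z')+H(Z'|Z)$ is $n$ times the variation of information [15]. Every node of $U(Z,Z')$ contributes at least $\log2$ to it, so (1) yields
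$$d(Z,Z')\log2\le H(Z|Z')+H(Z'|Z).\tag{7}$$
We measure fit by the squared Hellinger distances
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,\qquad D(\theta,\theta')=\sum_{i<j}h^2(\theta_{ij},\theta'_{ij}).$$

### 3.1. A conjugate prior

Fix a constant $\lambda$. On the set of all partitions of $[n]$, put
$$\Pi(Z)\propto e^{-\lambda\{H(Z)+K(Z)^2\}}\prod_{a\le b}(n_{ab}+1)^{1/2},\qquad P_{ab}\mid Z\ \overset{iid}\sim\ \mathrm{Beta}(\tfrac12,\tfrac12),\quad a\le b.\tag{8}$$
For fixed $K$, the weight $e^{-H(Z)}$ is the Dirichlet–multinomial weight of [17] up to factors polynomial in $n$. The same entropy appears in the integrated classification likelihood [5]. The product in (8) cancels the factors lost by integrating over $P$ [12], which would otherwise bring $\log n$ into our bound. The idea of cancelling such factors through the model prior comes from [7].

### 3.2. Identification strategy

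Let the truth $(Z_0,P^0)$ be any SBM, with $k$ communities of sizes $n_1,\dots,n_k$ and mean matrix $\theta^0$. Define the separation of two communities and the *residual entropy* at scale $t>0$ by
$$\Delta_{ab}=\sum_{c}(n_c-1)\,h^2(P^0_{ac},P^0_{bc}),\qquad \Phi_t=\sum_bn_b\log\sum_ce^{-t\Delta_{bc}}.$$
The inner sum is a soft count of the communities that can be confused with $b$. Always $0\le\Phi_t\le n\log k$. The first lemma says that a partition which fits well determines $Z_0$ up to this residual.

**Lemma 3.1.** *If $\theta$ is the mean matrix of an SBM with partition $Z$, then for every $t>0$,*
$$H(Z_0|Z)\le32\,t\,D(\theta,\theta^0)+\Phi_t.$$

*Proof.* Put $e_i^2=\sum_{l\ne i}h^2(\theta_{il},\theta^0_{il})$, so that $\sum_ie_i^2=2D(\theta,\theta^0)$. In each community of $Z$, choose as representative a node with the smallest $e_i$.

Let node $i$ have true label $b$, and let its representative $j$ have true label $a$. Rows $i$ and $j$ of $\theta$ agree outside $\{i,j\}$. If $a\ne b$, removing $i$ and $j$ takes at most one node from each true community. The triangle inequality then gives
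$$\Delta_{ab}\le(e_i+e_j)^2\le4e_i^2.$$
This also holds trivially when $a=b$.

Define probability vectors $q(c|a)\propto e^{-2t\Delta_{ac}}$ on $[k]$. Since $\sqrt\Delta$ is a pseudometric, $2\Delta_{ac}\ge\Delta_{bc}-2\Delta_{ab}$. Therefore
$$-\log q(b|a)\le4t\Delta_{ab}+\log\sum_ce^{-t\Delta_{bc}}\le16te_i^2+\log\sum_ce^{-t\Delta_{bc}}.$$
The label $a$ is constant on each community of $Z$, and entropy is at most cross-entropy. So $H(Z_0|Z)$ is at most the sum of the left side over $i$, which gives the claim. ∎

Diagonal dominance enters only through the next bound. Large communities are hard to confuse, and small ones contain few nodes.

**Lemma 3.2.** *If $(Z_0,P^0)\in\Theta_{k,\delta,\rho}$ with $k\ge2$, then $\Delta_{bc}\ge\gamma(n_b+n_c)/8$ for $b\ne c$. Moreover, $\Phi_t\le(16/t)N\log k$ for $0<t\le1$.*

*Proof.* On $[0,\rho]$ we have $h^2(x,y)\ge(x-y)^2/(4\rho)$. Columns $b$ and $c$ therefore give
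$$\Delta_{bc}\ge(n_b+n_c-2)\gamma/4\ge\gamma(n_b+n_c)/8.$$
Suppose $\gamma>0$ and put $y_b=t\gamma n_b/8$. Then
$$\Phi_t\le\frac8{t\gamma}\sum_by_b\log\{1+(k-1)e^{-y_b}\}.$$
If $y_b\le2\log k$, the summand is at most $2\log^2k$. Otherwise it is at most $y_be^{-y_b/2}\le2/e\le2\log^2k$. Thus $\Phi_t\le16k\log^2(k)/(t\gamma)$. Combine this with $\Phi_t\le n\log k$. ∎

### 3.3. Posterior concentration

Write $\Pi[\,\cdot\mid A]$ for posterior expectation and $\mathbb E_0$ for expectation under the truth.

**Theorem 3.3.** *There is a universal $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $t=1/\{64(\lambda+1)\}$. For every $n$ and every SBM $(Z_0,P^0)$ with $k$ communities, the prior (8) satisfies*
$$\mathbb E_0\,\Pi\big[D(\theta,\theta^0)+d(Z,Z_0)+K(Z)^2\ \big|\ A\big]\le C_\lambda\,(k^2+\Phi_t),$$
*where $C_\lambda$ depends only on $\lambda$.*

There is no condition on community sizes, sparsity or assortativity. Since $\Phi_t\le n\log k$, the theorem recovers the contraction rate of [7] for a well-specified SBM. It improves that rate whenever $k^2+\Phi_t=o(n\log k)$.

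**Corollary 3.4.** *Take $\lambda=\lambda_0$, and let $\tilde\theta$ be the posterior mean of the entrywise minimum $\theta\wedge\rho$. Uniformly over $\Theta_{k,\delta,\rho}$ with $k\ge2$,*
$$\mathbb E_0\|\tilde\theta-\theta^0\|_2^2\lesssim\min\Big\{\rho^2,\ \rho\,\frac{k^2+N\log k}{n^2}\Big\},\qquad \mathbb E_0\Pi[d(Z,Z_0)\mid A]\lesssim k^2+N\log k.$$

*Proof.* For $y\le\rho$ we have $(x\wedge\rho-y)^2\le\min\{\rho^2,4\rho h^2(x,y)\}$. Apply Jensen's inequality, Theorem 3.3 and Lemma 3.2. ∎

This proves the upper bound in (2). The posterior depends on none of $k,\delta,\rho$, and for $\rho=1$ the estimator is the ordinary posterior mean.

For $k=2$, Lemma 3.2 gives $\Delta_{12}\ge\gamma n/8$ and hence $\Phi_t\le ne^{-t\gamma n/8}$. This can be far smaller than $N$, so Theorem 2.1 does not extend to $k=2$. The polynomial decay in $\delta$ needs two small communities and a third to hold the remaining nodes.

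### 3.4. Proof of Theorem 3.3

We need three lemmas, whose proofs are in the Supplement. The first describes the Beta prior on a single block.

**Lemma 3.5.** *For integers $0\le o\le m$,*
$$(m+1)^{1/2}\,B(o+\tfrac12,\ m-o+\tfrac12)\asymp\max_{0\le p\le1}p^o(1-p)^{m-o}.$$
*If $m\ge1$ and $p\sim\mathrm{Beta}(o+\frac12,m-o+\frac12)$, then $m\,\mathbb Eh^2(p,o/m)\le4$.*

The second counts partitions relative to the truth. Its bound does not involve $n$.

**Lemma 3.6.** *The weights $w(Z)=\exp\{-2H(Z|Z_0)-2K(Z)^2\}$ satisfy $\sum_Zw(Z)\le e^{k^2}$.*

Let $L$ denote the likelihood. Let $\hat\theta^Z$ and $\bar\theta^Z$ be obtained by averaging $A$ and $\theta^0$, respectively, over the node pairs in each block of $Z$. Put
$$\ell_Z=\log\frac{L(\hat\theta^Z)}{L(\theta^0)},\qquad G_Z=\log\frac{L(\hat\theta^Z)}{L(\bar\theta^Z)},\qquad D_Z=D(\bar\theta^Z,\theta^0).$$
These are almost surely finite. Also $G_Z=\sum_{i<j}\mathrm{kl}(\hat\theta^Z_{ij},\bar\theta^Z_{ij})\ge D(\hat\theta^Z,\bar\theta^Z)$. The third lemma controls all partitions at once, by an affinity argument in the manner of [3].

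**Lemma 3.7.** *The variable $\xi=\max_Z\{\ell_Z+G_Z+D_Z-16H(Z|Z_0)-24K(Z)^2\}$ satisfies $\mathbb E_0\xi\le8k^2$.*

*Proof of Theorem 3.3.* Write $K=K(Z)$. By Lemma 3.5,
$$\Pi(Z|A)\propto\exp\{\ell_Z-\lambda H(Z)-\lambda K^2+r_Z\},\qquad|r_Z|\le C_1K^2,$$
for a universal $C_1$. Set $\lambda_0=27+C_1$. Since $\Pi(Z_0|A)\le1$ and $\ell_{Z_0}\ge0$, identity (6) gives
$$\log\Pi(Z|A)\le\ell_Z-\lambda H(Z|Z_0)+\lambda H(Z_0|Z)-(\lambda-C_1)K^2+(\lambda+C_1)k^2.$$
Bound $\ell_Z$ using the definition of $\xi$. Lemma 3.1, applied to $\bar\theta^Z$, gives
$$(\lambda+1)H(Z_0|Z)\le D_Z/2+(\lambda+1)\Phi_t.$$
Define
$$Y_Z=G_Z+D_Z/2+H(Z|Z_0)+H(Z_0|Z)+K^2.$$
As $\lambda-16\ge3$ and $\lambda-24-C_1\ge3$, these bounds combine to
$$Y_Z\le\xi+(\lambda+C_1)k^2+(\lambda+1)\Phi_t+\log\frac{w(Z)}{\Pi(Z|A)}.$$
By Jensen's inequality and Lemma 3.6, the posterior mean of the last term is at most $k^2$. Lemma 3.7 then yields
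$$\mathbb E_0\Pi[Y_Z\mid A]\le(\lambda+C_1+9)k^2+(\lambda+1)\Phi_t.\tag{9}$$

Together with (7), this controls $K^2$ and $d(Z,Z_0)$. For the remaining term, the triangle inequality gives
$$D(\theta,\theta^0)\le3\{D(\theta,\hat\theta^Z)+G_Z+D_Z\}.$$
Given $Z$ and $A$, the first summand has mean at most $4K^2$ by Lemma 3.5. Hence the conditional mean of $D(\theta,\theta^0)$ is at most $12Y_Z$, and (9) completes the proof. ∎

## 4. Rate-Optimal Community Detection

Corollary 3.4 bounds the posterior misallocation by $k^2+N\log k$. To reach $N$, we compare partitions directly, without estimating $P$.

### 4.1. Testing one partition against another

Let $Z,Z'\in\mathcal Z_{n,k}$. Let $\mathcal C_i$ and $\mathcal C'_i$ be the communities of node $i$ under $Z$ and $Z'$, with $i$ itself removed. Define
$$X_i=\mathcal C_i\cap\mathcal C_i',\qquad V_i=\mathcal C_i\setminus\mathcal C'_i,\qquad V'_i=\mathcal C'_i\setminus\mathcal C_i,$$
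$$\mu_i=\operatorname{median}\{|X_i|,|V_i|,|V'_i|\},\qquad\mu(Z,Z')=\sum_i\mu_i.$$
The function $\mu$ is symmetric and integer valued. It measures how well dominance alone separates the two partitions.

**Lemma 4.1.** *For each $g>0$ there is a test between $Z$ and $Z'$, depending only on $(Z,Z',g)$, with the following property. If the truth is $(Z,P)$ or $(Z',P)$, where $P\in S_{k,\delta,\rho}$ and $g\le\delta$, its error probability is at most $\exp\{-g^2\mu(Z,Z')/(36\rho)\}$.*

*Proof.* Write $\mu=\mu(Z,Z')$, which we may assume positive. At least two of $X_i,V_i,V_i'$ have $\mu_i$ or more elements. Fix such a pair, ordered as in the table below, and choose $\mu_i$ nodes from each set. Let $T_i$ be the number of edges from $i$ to the first group minus the number to the second.

Under $Z$, row $i$ of $\theta$ is constant on $X_i\cup V_i$ and lower by at least $g$ on $V'_i$. Under $Z'$, the roles of $V_i$ and $V'_i$ are exchanged. This gives the following means, and the last column defines a threshold $\tau_i$.

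| Pair | $\mathbb ET_i$ under $Z$ | $\mathbb ET_i$ under $Z'$ | $\tau_i$ |
|---|---|---|---|
| $(V_i,X_i)$ | $0$ | $\le-g\mu_i$ | $-g\mu_i/2$ |
| $(X_i,V_i')$ | $\ge g\mu_i$ | $0$ | $g\mu_i/2$ |
| $(V_i,V_i')$ | $\ge g\mu_i$ | $\le-g\mu_i$ | $0$ |

Select $Z$ if $T=\sum_i(T_i-\tau_i)$ is positive, and select $Z'$ otherwise. The mean of $T$ is at least $g\mu/2$ under $Z$ and at most $-g\mu/2$ under $Z'$.

Up to an additive constant, $T=\sum_{i<j}v_{ij}A_{ij}$ with $|v_{ij}|\le2$ and $\sum|v_{ij}|\le2\mu$. Its variance is therefore at most $4\rho\mu$. By Bernstein's inequality and $g\le\rho$, either error probability is at most
$$\exp\Big\{-\frac{g^2\mu^2/4}{8\rho\mu+2g\mu/3}\Big\}\le\exp\Big\{-\frac{g^2\mu}{36\rho}\Big\}.\qquad∎$$

The next lemma shows that $\mu$ controls the misallocation count, and that the size of a $\mu$-ball is bounded independently of $n$. Its proof is in the Supplement.

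**Lemma 4.2.** *Let $k\ge3$ and $Z\in\mathcal Z_{n,k}$.*

1. *For every $Z'\in\mathcal Z_{n,k}$, $\ d(Z,Z')^2\le8k\,\mu(Z,Z')$.*
2. *For $x\ge4k\log^2k$, at most $\exp(4\sqrt{kx}\log k)$ partitions $Z'\in\mathcal Z_{n,k}$ satisfy $\mu(Z,Z')\le x$.*

### 4.2. The estimator

We combine the tests by the tournament construction of Birgé [4]. For each unordered pair of distinct partitions in $\mathcal Z_{n,k}$, run the test of Lemma 4.1 once, with
$$g^2=180\,\rho\,\log(k)\sqrt{k/\mu(Z,Z')}.$$
Here $\mu(Z,Z')>0$ by Lemma 4.2. Say that the selected partition *beats* the other. Put
$$R(Z)=\max\{\mu(Z,Z'):Z'\text{ beats }Z\},$$
with $R(Z)=0$ if $Z$ is unbeaten, and let $\hat Z$ minimize $R$. This estimator uses $k$ and $\rho$, but not $\delta$.

**Theorem 4.3.** *If $k\ge3$ and $\delta>0$, then $\mathbb E_0\,d(\hat Z,Z_0)\le720\,k\log(k)/\gamma$ for every $(Z_0,P^0)\in\Theta_{k,\delta,\rho}$.*

*Proof.* If $\hat Z\ne Z_0$, one of the two beats the other. Hence
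$$\mu(\hat Z,Z_0)\le\max\{R(\hat Z),R(Z_0)\}=R(Z_0).$$
Let $x_0=k(180\log(k)/\gamma)^2$, which exceeds $4k\log^2k$. Suppose $\mu(Z_0,Z')=x\ge x_0$. Then the test between $Z_0$ and $Z'$ uses $g\le\delta$. By Lemma 4.1, $Z'$ beats $Z_0$ with probability at most $\exp(-5\sqrt{kx}\log k)$. A union bound with Lemma 4.2(2), summed over integers $x$, gives
$$\mathbb E_0R(Z_0)\le x_0+\sum_{x\ge x_0}x\,e^{-\sqrt{kx}\log k}\le x_0+\sum_{x\ge1}xe^{-\sqrt x}\le2x_0.$$
Lemma 4.2(1) and Jensen's inequality now give $\mathbb E_0d(\hat Z,Z_0)\le\sqrt{16kx_0}$, which is the stated bound. ∎

Since $d\le n$ always, this proves the upper bound in (3) and completes the proof of Theorem 2.1.

## 5. Concluding Remarks

For both losses, a dominance gap reduces the clustering problem on $n$ nodes to one on $N$ nodes. When $N$ is much smaller than $n$, the hard networks in our lower bound are very unbalanced: they have order $k$ communities of size about $\log(k)/\gamma$. This explains why the rates are polynomial in the gap, whereas those for balanced communities are exponential [20].

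Three questions remain. Theorem 3.3 concerns the prior (8) with a large constant $\lambda$, and it does not cover the priors of [17] or [10]. We have not shown that any posterior attains the exact misallocation rate $N$. Finally, both procedures range over all partitions, and we make no claim that the rates can be reached in polynomial time.

## Supplement: Proofs

**Proof of Lemma 3.5.** With $0^0=1$, Stirling's formula gives
$$\Gamma(x+\tfrac12)\asymp(x/e)^x,\qquad\Gamma(x+1)\asymp(x+1)^{1/2}(x/e)^x,$$
uniformly over integers $x\ge0$. The left side of the first claim is therefore of order $o^o(m-o)^{m-o}/m^m$, which is the stated maximum.

For the second claim, use $h^2(x,y)\le(x-y)^2/\{y(1-y)\}$. The Beta variable has mean $\tilde p=(o+\frac12)/(m+1)$ and variance $\tilde p(1-\tilde p)/(m+2)$. Thus $\mathbb Eh^2(p,\tilde p)\le1/(m+2)$. Moreover,
$$|o/m-\tilde p|\le\frac1{2(m+1)},\qquad\tilde p(1-\tilde p)\ge\frac1{4(m+1)},$$
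so $h^2(o/m,\tilde p)\le1/(m+1)$. The triangle inequality for $h$ gives the result. ∎

**Proof of Lemma 3.6.** Fix $K$. The sum of $e^{-2H(Z|Z_0)}$ over partitions with $K$ communities is at most the same sum over all maps $[n]\to[K]$. The latter factorizes over the communities of $Z_0$.

Consider a community of size $m$. A map on it with label counts $m_1,\dots,m_K$ contributes $e^{-2Q}$, where $Q=\sum_cm_c\log(m/m_c)$. There are at most $e^{Q}$ maps with these counts. Every count other than a largest one, say $m_{c^*}$, is at most $m/2$. Hence $Q\ge\log2\sum_{c\ne c^*}m_c$.

The index $c^*$ and the other $K-1$ counts determine the count vector. The factor for this community is therefore at most
$$K\Big(\sum_{j\ge0}2^{-j}\Big)^{K-1}\le4^K.$$
Since $4^{kK}\le e^{k^2+K^2}$, we obtain $\sum_Zw(Z)\le e^{k^2}\sum_{K\ge1}e^{-K^2}\le e^{k^2}$. ∎

**Proof of Lemma 3.7.** Let $\hat p$ be the average of $m$ independent Bernoulli variables, not necessarily identically distributed, and let $\bar p=\mathbb E\hat p$. Theorem 1 of [9], applied to both tails, gives
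$$\mathbb P\{m\,\mathrm{kl}(\hat p,\bar p)\ge x\}\le2e^{-x}.$$
Integration yields $\mathbb E\exp\{m\,\mathrm{kl}(\hat p,\bar p)/2\}\le3$. A partition with $K$ communities has at most $K^2$ blocks, and they are independent. Thus $\mathbb E_0e^{G_Z/2}\le3^{K^2}$.

Put $\Lambda_Z=\log\{L(\bar\theta^Z)/L(\theta^0)\}$. Then
$$\mathbb E_0e^{\Lambda_Z/2}=\prod_{i<j}\big\{1-\tfrac12h^2(\bar\theta^Z_{ij},\theta^0_{ij})\big\}\le e^{-D_Z/2}.$$
By Jensen's inequality, $\mathbb E_0e^{(\Lambda_Z+D_Z)/4}\le1$. Since $\ell_Z=G_Z+\Lambda_Z$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0e^{(\ell_Z+G_Z+D_Z)/8}\le\big(\mathbb E_0e^{G_Z/2}\big)^{1/2}\big(\mathbb E_0e^{(\Lambda_Z+D_Z)/4}\big)^{1/2}\le e^{K^2}.$$
Summing over $Z$ shows that $\mathbb E_0e^{\xi/8}\le\sum_Zw(Z)\le e^{k^2}$. Jensen's inequality finishes the proof. ∎

**Proof of Lemma 4.2.** Write $U=U(Z,Z')$. Let node $i$ lie in community $a$ of $Z$ and community $c$ of $Z'$. Then $\mu_i$ is the median of
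$$m_{ac}-1,\qquad n_a-m_{ac},\qquad n'_c-m_{ac}.$$
The median of three nonnegative numbers is at least half their smallest pairwise sum. Here the pairwise sums are $n_a-1$, $n_c'-1$ and $n_a+n_c'-2m_{ac}$.

Suppose $i\in U$, and put $\nu_i=\min\{n_a,n'_c\}\ge2$. Then $2m_{ac}\le\max\{n_a,n'_c\}$, so the third sum is at least $\nu_i$. Hence $\mu_i\ge(\nu_i-1)/2\ge\nu_i/4$. The reciprocals of the community sizes, summed over all nodes, equal $k$ for each partition. So $\sum_{i\in U}1/\nu_i\le2k$, and the Cauchy–Schwarz inequality gives
$$|U|^2\le2k\sum_{i\in U}\nu_i\le8k\sum_{i\in U}\mu_i.\tag{10}$$
With (1), this proves the first claim.

Let $u_a$ be the number of nodes of $U$ in community $a$ of $Z$. If $u_a<n_a$, then $a$ is matched with some $c$, and $u_a=n_a-m_{ac}\le m_{ac}-1$. Each of the more than $n_a/2$ nodes in that intersection has $\mu_i\ge u_a$. These nodes lie outside $U$, so (10) extends to
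$$\mu(Z,Z')\ge\frac{|U|^2}{8k}+\frac12\sum_{a:\,u_a<n_a}n_au_a.\tag{11}$$

Label each matched community of $Z'$ by its partner in $Z$, and give the others the unused labels in $[k]$. The two labelings then agree outside $U$. Hence at most $k^{|U|}$ partitions $Z'$ give rise to the same set $U$.

Fix $0<\beta\le1$. For every $u\ge0$,
$$k^ue^{-\beta u^2/(8k)}\le\exp(2k\log^2(k)/\beta).$$
Use (11) and sum over $U$ one community at a time, treating the case $u_a=n_a$ separately. This gives
$$\sum_{Z'}e^{-\beta\mu(Z,Z')}\le e^{2k\log^2(k)/\beta}\prod_{a=1}^k\Big\{1+\big(1+e^{-\beta n_a/2}\big)^{n_a}\Big\}.$$
Since $n_ae^{-\beta n_a/2}\le1/\beta$, each factor is at most $1+e^{1/\beta}\le e^{2/\beta}$. For $k\ge3$ the sum is therefore at most $\exp(4k\log^2(k)/\beta)$.

It follows that at most $\exp(\beta x+4k\log^2(k)/\beta)$ partitions satisfy $\mu(Z,Z')\le x$. The choice $\beta=2\sqrt{k/x}\,\log k$, which is at most one when $x\ge4k\log^2k$, proves the second claim. ∎
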